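\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Invariant subspace perturbation of an arbitrary matrix\\ with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and any Jordan structure. Let $B=A+tG$, where $0<t\le1$ and $G$ has independent Gaussian entries of variance $1/n$. We study the invariant subspaces of $B$ under a further perturbation $E$. Suppose the eigenvalues are selected by a disc, by the sign or the order of their real parts, or by another rule whose algebraic degree is polynomial in $n$. For real or complex noise we show that, with high probability, the subspace moves by at most $\mathrm{poly}(n)\log(2/t)\|E\|/t$, simultaneously for all $E$ for which this bound is less than one. The power $t^{-1}$ is optimal, whereas the classical estimates give $t^{-2}$. For complex noise we obtain two sharp results. The expected squared condition number, averaged over all invariant subspaces, is largest when $A$ is scalar. For $E$ independent of the noise and for discs centered at the origin, with the radius averaged over $(0,1)$, the mean principal angle is small uniformly in $A$ and $n$ exactly for perturbation sizes $o\big(t/\sqrt{\log(1/t)}\big)$ as $t\to0$.
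\end{abstract}

\noindent{\bf Keywords} Invariant subspace, Perturbation, Jordan block, Separation, Schur form, Smoothed analysis

\noindent{\bf AMS subject classification} 15A18, 47A55, 60B20, 65F15

\section{Introduction}
The sensitivity of an invariant subspace is governed by the separation of the two diagonal blocks in the associated Schur form \cite{SteS90}. For a Hermitian matrix the separation is an eigenvalue gap, and one has the $\sin\Theta$ theorem of \cite{DavK70}. Near a matrix with Jordan blocks it can be far smaller than any gap \cite{Var79}. One way forward is to assume that the perturbation is generic. For fixed $A$ and generic $D$, the eigenvalues and eigenvectors of $A+tD$ are expanded in fractional powers of $t$ in \cite{Lid66,MorBO97}, and the invariant subspaces are expanded in \cite{Xu23}. These results are asymptotic, and their range of validity depends on the Jordan decomposition of $A$.

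Bounds that hold for all $A$ with $\|A\|\le1$ become possible when $D$ is a Gaussian matrix $G$. The eigenvector matrix of $B=A+tG$ then has a condition number of order at most $\mathrm{poly}(n)/t$ \cite{BanKMS21}, and the eigenvalue gaps are polynomially large \cite{BanGKS23}. Real noise is treated in \cite{BanGKS20} and a deterministic regularization in \cite{Col26}. The classical estimates for invariant subspaces, however, contain the \emph{square} of the eigenvector condition number or of a resolvent norm, so they lead to $t^{-2}$ at best. One factor is removed in \cite{LyuW22}, at the price of a power of the gap equal to the dimension of the subspace. The order $t^{-1}$ is known for the first order sensitivity of single eigenvectors \cite{ArmBBCS18}.

We show that $t^{-1}$ is the correct order for invariant subspaces of every dimension and for finite perturbations. No spectral gap and no Jordan structure is assumed. Let the noise be real or complex, and let the eigenvalues be selected by a rule whose discontinuities lie on a real algebraic hypersurface of degree $d$. Then, with probability at least $1-\eps$, the orthogonal projector $P$ onto the selected subspace satisfies
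\[
\|P(B+E)-P(B)\|_F\le K\|E\|_F\quad\text{whenever }\|E\|_F\le\frac1K,\qquad
K=\mathrm{poly}(n,d,1/\eps)\,\frac{\log(2/t)}{t}.
\]
A bound of the same type follows for the whole Schur basis ordered by real parts. For complex noise we find the exact maximum over $A$ of the mean square condition number. For complex noise and $E$ independent of it, we also give a bound without any dependence on $n$. It concerns the mean principal angle between the subspaces that belong to a disc $|z|<\rho$, averaged over $0<\rho<1$. The threshold for this kind of stability is $\|E\|\asymp t/\sqrt{\log(1/t)}$, and the logarithm is necessary.

The main idea is to avoid estimating the separation directly. The squared condition number of a subspace is bounded by the Laplacian of a plurisubharmonic function, and this function is only \emph{logarithmic} in the norm of the spectral projector. Averaging over the noise bounds the Laplacian by the size of the function.

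Section~\ref{secpre} recalls the known results and collects the tools. Section~\ref{secmain} contains the bounds that depend on $n$. Section~\ref{secfree} contains the dimension-free bound and the example that shows its threshold is sharp. Conclusions are drawn in Section~\ref{con}.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\wedge^rX$ for the $r$th compound of $X$. The nilpotent upper Jordan block of size $k$ is $J_k$. The field $\F$ is $\R$ or $\C$, and $n\ge2$. Invariant subspaces are always taken in $\C^n$. The matrix $G\in\F^{n\times n}$ has independent centered Gaussian entries with $\Ex|g_{ab}|^2=1/n$, circularly symmetric if $\F=\C$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\partial=\partial/\partial w$ for the complex derivative, and $\Delta$ for the sum of the operators $\partial\bar\partial$ over the $n^2$ entries of a complex matrix. For standard facts on plurisubharmonic functions we refer to \cite{Dem12}.

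\section{Preliminaries}\label{secpre}
Let $M$ be the $r$-dimensional invariant subspace of $B$ that belongs to a subset of the spectrum, and let $M^c$ belong to the remaining eigenvalues. Denote by $P$, $P^c$ their orthogonal projectors and by $\Pi$ the spectral projector onto $M$ along $M^c$. In an orthonormal basis adapted to $M$,
\[
B=\begin{bmatrix}T_{11}&T_{12}\\0&T_{22}\end{bmatrix},\qquad
E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}.
\]
For small $E$ the corresponding subspace of $B+E$ is the range of $\left[\begin{smallmatrix}I\\Z(E)\end{smallmatrix}\right]$, called the graph of $Z(E)$. The function $Z$ is holomorphic, and
\begin{equation}\label{syl}
Z(E)=-\mathcal S^{-1}(E_{21})+O(\|E\|^2),\qquad \mathcal S(Z)=T_{22}Z-ZT_{11}.
\end{equation}
The singular values of $Z(E)$ are the tangents of the principal angles between the two subspaces. The nonzero singular values of the difference of the orthogonal projectors are the nonzero sines, each taken twice \cite{SteS90}. Regarding $\mathcal S$ as a matrix of order $r(n-r)$, put
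\[
\sep(M)=\sigma_{\min}(\mathcal S),\qquad \kappa(M)=\|\mathcal S^{-1}\|_F\ge 1/\sep(M).
\]
For $r=0$ and $r=n$ we set $\kappa(M)=0$ and $\sep(M)=\infty$. The following results are known. We use them only for an example and for comparison.

\begin{theorem}\label{known}
\begin{enumerate}
\item[(a)] {\rm\cite{Lid66,MorBO97}} If $A$ has a Jordan block of size $k$ at $\lambda_0$, then for every $D$ outside a proper algebraic set, $A+tD$ has an eigenvalue $\lambda_0+O(t^{1/k})$ as $t\to0$.
\item[(b)] {\rm\cite{ArmBBCS18}} For $\F=\C$ and every $A$, the average of $\kappa(M)^2$ over the $n$ one-dimensional invariant subspaces of $A+tG$ has expectation at most $n^2/t^2$.
\end{enumerate}
\end{theorem}

The contour integral for $\mathcal S^{-1}$ bounds $1/\sep(M)$ in terms of the square of a resolvent norm. Without randomness the exponent two cannot be lowered, as a standard example shows; compare \cite{Var79}.

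\begin{example}\label{exvar}
Let $B=\diag(J_k,\,\delta I+J_k)$ with $k$ fixed and $\delta\to0$. On the separating circle $|z|=\delta/2$ the resolvent has norm of order $\delta^{-k}$. But $\mathcal S-\delta I$ is nilpotent of index $2k-1$, so $1/\sep(M)$ has order $\delta^{-(2k-1)}$.
\end{example}

We now express the speed of a subspace as a Laplacian. Let $X(w)$ be a holomorphic matrix of full column rank and $P(w)$ the orthogonal projector onto its range. Direct differentiation gives
\begin{equation}\label{curv}
\partial P=(I-P)X'(X^*X)^{-1}X^*,\qquad
\partial\bar\partial\log\det(X^*X)=\|\partial P\|_F^2 .
\end{equation}
Two cases are needed. If $X=\left[\begin{smallmatrix}I\\H\end{smallmatrix}\right]$, the function in \eqref{curv} is $\log\det(I+H^*H)$, and the nonzero singular values of $\partial P$ are those of
\begin{equation}\label{graph}
(I+HH^*)^{-1/2}\,H'\,(I+H^*H)^{-1/2}.
\end{equation}
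For the second case, factor the spectral projector locally as $\Pi=X_1X_2^T$, where $X_1,X_2$ are holomorphic in $B$ and have $r$ columns. Define
\[
\phi=\log\|\wedge^r\Pi\|^2=\log\det(X_1^*X_1)+\log\det(X_2^*X_2),
\]
with $\phi=0$ if $r=0$. The orthogonal projectors onto the ranges of $X_1$ and $X_2$ are $P$ and $(I-P^c)^T$. Therefore \eqref{curv} and \eqref{syl} give
\begin{equation}\label{pot}
\partial\bar\partial\phi=\|\partial P\|_F^2+\|\partial P^c\|_F^2\ \text{ on each complex line},\qquad
\Delta\phi=\kappa(M)^2+\kappa(M^c)^2 .
\end{equation}
The nonzero singular values of a projector are at least one. Hence, for $r\ge1$,
\begin{equation}\label{potbd}
0\le\phi\le2n\log\|\Pi\| .
\end{equation}

The first lemma bounds the Gaussian mean of a Laplacian. If $\Delta u$ is a measure, $\Ex\,\Delta u(A+tG)$ stands for the integral of the density of $A+tG$ against it.

\begin{lemma}\label{heat}
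Let $\F=\C$, and let $u\not\equiv-\infty$ be plurisubharmonic on $\C^{n\times n}$ with $u(B)\le c_0+2c_1\log(1+\|B\|)$. Then for every $A$ and $t>0$,
\begin{equation}\label{heat1}
\Ex\,\Delta u(A+tG)\le\frac{nc_1}{t^2}.
\end{equation}
Equality holds if $A=0$ and $u(yB)=u(B)+2c_1\log y$ for $y>0$. If $u\ge0$ and $t<1$, then also
\begin{equation}\label{heat2}
\Ex\,\Delta u(A+tG)\le\frac{n\,\Ex\,u(A+G)}{2t^2\log(1/t)} .
\end{equation}
\end{lemma}
\begin{proof}
By the upper bound and the submean inequality, the integral of $|u|$ over a ball grows at most polynomially in the radius. So $h(y)=\Ex\,u(A+e^yG)$ is finite and smooth, and the heat equation for the Gaussian density gives
\[
h'(\log t)=\frac{2t^2}{n}\,\Ex\,\Delta u(A+tG).
\]
Since $e^{i\theta}G$ and $G$ have the same law, $h(y)$ is an average of circular means of the subharmonic functions $w\mapsto u(A+wG)$. Thus $h$ is convex. Its growth at infinity gives $h'\le2c_1$, with equality in the homogeneous case. If $u\ge0$ and $t<1$, convexity gives $h'(\log t)\le h(0)/\log(1/t)$.
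\end{proof}

The second lemma says that a holomorphic disc of subspaces with small area has small diameter. This is a standard mean value inequality, see \cite[Section 4.3]{McDS12}. We include the proof because the constants must not depend on the dimensions.

\begin{lemma}\label{area}
Let $M(w)$ be a holomorphic family of subspaces near the disc $|w|\le\rho$, with orthogonal projectors $P(w)$, and put $v=\|\partial P\|_F^2$. If $\int_{|w|<\rho}v\le1/8$, then for $|w|\le\rho/2$ the subspace $M(w)$ is the graph over $M(0)$ of a matrix with Frobenius norm at most one.
\end{lemma}
\begin{proof}
Assume $v\not\equiv0$. Locally let $\xi(w)$ be the vector of maximal minors of a holomorphic basis. By \eqref{curv}, $v=\partial\bar\partial\log\|\xi\|^2=\|\xi\wedge\xi'\|^2/\|\xi\|^4$. Hence $\partial\bar\partial\log v\ge-2v$ as distributions.

Let $w_0$ maximize $(\rho-|w|)^2v(w)$, and put $v_0=v(w_0)$, $\rho_0=\rho-|w_0|$. On $|w-w_0|\le\rho_0/2$ one has $v\le4v_0$, so $v(w)\exp(8v_0|w-w_0|^2)$ is subharmonic there. If $v_0\rho_0^2>1/2$, the submean inequality on the disc of radius $(8v_0)^{-1/2}$ gives $v_0\le e\,(8v_0/\pi)/8<v_0$, which is impossible. Therefore $\sqrt{2v(w)}\le1/(\rho-|w|)$.

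The radial derivative of $P$ has Frobenius norm $\sqrt{2v}$, so $\|P(w)-P(0)\|_F\le\log2$ for $|w|\le\rho/2$. The vector of sines then has norm less than $1/2$, and the vector of tangents has norm less than one.
\end{proof}

The third lemma passes from typical directions to all directions, in the manner of the theorem of Sibony and Wong \cite{SibW80}.

\begin{lemma}\label{dir}
Let $f$ be a homogeneous polynomial of degree $j\ge1$ on $\R^N$ with values in a complex Euclidean space, and let $Y$ be a standard Gaussian vector in $\R^N$. If $\|f(Y)\|\le1$ with probability at least $1/2$, then $\|f(E)\|\le(32\|E\|)^j$ for all $E\in\C^N$.
\end{lemma}
\begin{proof}
By applying a unit functional we may take $f$ scalar. Let $E$ be a real unit vector with $f(E)\ne0$, and write $Y=gE+Y^\perp$. Then $f(Y)=f(E)\prod_{i=1}^j(g-a_i)$, where the $a_i$ depend only on $Y^\perp$. For every $a\in\C$ one has $\Ex|g-a|^{-1/2}\le\Ex|g|^{-1/2}<2$. The arithmetic--geometric mean inequality gives
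\[
\tfrac12\le\Ex|f(Y)|^{-1/(2j)}\le2|f(E)|^{-1/(2j)},
\]
so $|f(E)|\le16^j$. For $E=E_1+iE_2$, the number $2^{-j}f(E)$ is a Fourier coefficient of $\theta\mapsto f(E_1\cos\theta+E_2\sin\theta)$, and this function is bounded by $(16\|E\|)^j$.
\end{proof}

A tube estimate of the kind used in \cite{BurCL08} follows.

\begin{lemma}\label{tube}
Let $q$ be a nonzero complex-valued polynomial of degree at most $D$ on $\R^N$. Let $B$ be a Gaussian vector in $\R^N$ with any mean and covariance $\gamma^2I$. The probability that $q$ has a zero in $\C^N$ at distance less than $\beta$ from $B$ is at most $64D\sqrt N\beta/\gamma$.
\end{lemma}
\begin{proof}
Put $\rho=32\beta$ and let $Y$ be an independent standard Gaussian vector. Condition on $Y$ and on the component $B_0$ of $B$ orthogonal to $Y$. Then $B=B_0+xY$, where $x$ is Gaussian with standard deviation $\gamma/\|Y\|$. Almost surely $q(B_0+wY)$ has at most $D$ zeros $w\in\C$. Thus $q(B+wY)$ vanishes somewhere in $|w|\le\rho$ with probability at most $D\rho\sqrt N/\gamma$. By Markov's inequality, outside a set of $B$ of twice this probability, there is no such zero for at least half of the $Y$.

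Fix such a $B$ and expand $\log(q(B+E)/q(B))=\sum_{j\ge1}f_j(E)$ in homogeneous polynomials. Then $f_j(Y)=-j^{-1}\sum_iw_i^{-j}$, where the $w_i$ are the zeros of $q(B+wY)$. So $|f_j(Y)|\le D\rho^{-j}$ with probability at least $1/2$. By Lemma~\ref{dir} the series converges for all complex $E$ with $\|E\|<\beta$, and $q(B+E)\ne0$ there.
\end{proof}

\section{Invariant subspace perturbation}\label{secmain}
We first specify how the eigenvalues are chosen. A \emph{selection rule of degree $d$} consists of
\begin{itemize}
\item a nonzero polynomial $p$ of degree at most $d$ in the real coordinates of $\F^{n\times n}$, and
\item a subset of the spectrum of each $B\in\F^{n\times n}$ with distinct eigenvalues and $p(B)\ne0$, such that the spectral projector $\Pi(B)$ is continuous on this set of matrices.
\end{itemize}
We write $M(B)$ and $P(B)$ for the selected subspace and its orthogonal projector.

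The usual choices are of this form. Let $\mathcal A_B$ be the operator $X\mapsto BX+XB^*$ on the real space of Hermitian matrices in $\F^{n\times n}$. Its eigenvalues are $\lambda_i+\bar\lambda_j$ for $\F=\C$, and $\lambda_i+\lambda_j$, $i\le j$, for $\F=\R$.
\begin{enumerate}
\item[(i)] For the eigenvalues in the left half-plane take $p=\det\mathcal A_B$ and $d=n^2$.
\item[(ii)] For those in a disc $|z-z_0|<\rho$ take $p=\det\big((B-z_0I)\otimes\overline{(B-z_0I)}-\rho^2I\big)$ and $d=2n^2$. A product of two such polynomials covers an annulus, and hence the clusters of a fixed fractional order considered in \cite{Xu23}.
\item[(iii)] Order the eigenvalues by real part, and break ties by imaginary part. For the first $r$ of them let $p$ be the discriminant of $\mathcal A_B$ and $d=n^4$. When $p(B)\ne0$, the only ties are conjugate pairs for $\F=\R$, and these persist under real perturbations.
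\end{enumerate}

Fix a rule, a matrix $A\in\F^{n\times n}$ with $\|A\|\le1$, and numbers $0<t\le1$, $0<\eps<1$. Regard $\F^{n\times n}$ with the Frobenius norm as $\R^N$, where $N\le2n^2$; all balls below refer to this norm. Then $B=A+tG$ has covariance $\gamma^2I$ with $\gamma\ge t/\sqrt{2n}$. Put
\begin{equation}\label{par}
D=d+n^2,\quad \beta=\frac{\eps t}{512Dn^{3/2}},\quad R=1+2\sqrt{\frac n\eps},\quad
\Phi=2n\log\frac{2n(R+1)}{\beta},\quad \rho=\frac{\eps\beta}{4000\,\Phi}.
\end{equation}
The derivation has three steps.

\medskip
\emph{Step 1: a ball on which $\phi$ is bounded.} Call $B\in\F^{n\times n}$ \emph{regular} if $\|B\|\le R$, if $p$ has no zero in the open ball of radius $\beta$ about $B$ in $\F^{n\times n}$, and if all matrices in the corresponding ball in $\C^{n\times n}$ have distinct eigenvalues. Apply Lemma~\ref{tube} to $p$ times the discriminant, and Markov's inequality to $\Ex\|G\|_F^2=n$. Since $\sqrt N/\gamma\le2n^{3/2}/t$,
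\begin{equation}\label{reg}
\mathbb P(B\text{ is not regular})\le\eps/4+\eps/4 .
\end{equation}
If $B$ is regular, the eigenvalues are holomorphic on the complex ball, and so is the continuation of $\Pi(B)$. By continuity it agrees with the rule at all points of the ball in $\F^{n\times n}$. The sum of the selected eigenvalues is bounded by $n(R+1)$, and its derivative in a direction $E$ is $\tr(\Pi E)$. Cauchy's estimate gives $\|\Pi\|\le2n(R+1)/\beta$ within distance $\beta/2$ of $B$. By \eqref{potbd}, $0\le\phi\le\Phi$ there.

\medskip
\emph{Step 2: small area in typical directions.} For regular $B$ and $U\in\F^{n\times n}$ with $\|U\|_F=1$, define
\[
a(B,U,y)=\int_{|w|<y}\|\partial P(B+wU)\|_F^2,
\]
where the subspace is continued holomorphically from $B$. Jensen's formula on the disc $|w|\le\beta/2$, together with \eqref{pot}, gives
\begin{equation}\label{jensen}
a(B,U,\beta/4)\le\frac{\pi}{2\log2}\,\Phi\le3\Phi .
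\end{equation}

Fix $U$ and condition on the component $B_0$ of $B$ orthogonal to $U$ in $\R^N$. Then $B=B_0+xU$, where $x$ is real Gaussian with standard deviation $\gamma\ge\beta$. Divide the $x$-axis into intervals of length $\beta/8$, and consider an interval that contains a regular point $x_0$. For any regular $x$ in this interval the continuations from $x$ and from $x_0$ coincide, because both agree with the rule at $x$. Moreover, the disc of radius $\rho$ about $x$ lies in the disc of radius $\beta/4$ about $x_0$. By Fubini's theorem and \eqref{jensen}, the integral of $a(B_0+xU,U,\rho)$ over the regular points of the interval is at most $6\rho\Phi$. The suprema of the density of $x$ over all the intervals add up to at most $9/\beta$. Hence
\begin{equation}\label{meanarea}
\Ex\big[a(B,U,\rho);\ B\text{ regular}\big]\le\frac{54\rho\Phi}{\beta}\le\frac{\eps}{64}.
\end{equation}

Now let $Y$ be an independent standard Gaussian vector in $\R^N$ and take $U=Y/\|Y\|_F$. By \eqref{meanarea}, the probability that $B$ is regular and $a(B,U,\rho)>1/8$ is at most $\eps/8$. So the regular $B$ for which the conditional probability of this event exceeds $1/4$ have probability at most $\eps/2$. Also $\mathbb P(\|Y\|_F>3n)<1/4$. In view of \eqref{reg}, with probability at least $1-\eps$ the matrix $B$ is regular and satisfies
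\begin{equation}\label{good}
\mathbb P_Y\big(\|Y\|_F\le3n\ \text{ and }\ a(B,U,\rho)\le1/8\big)\ge1/2 .
\end{equation}

\medskip
\emph{Step 3: all directions.} Fix a regular $B$ with \eqref{good}, and expand the function in \eqref{syl} as $Z(E)=\sum_{j\ge1}f_j(E)$, with $f_j$ homogeneous of degree $j$. For $Y$ in the event \eqref{good}, Lemma~\ref{area} gives $\|Z(wU)\|_F\le1$ on $|w|\le\rho/2$. Cauchy's estimate then gives $\|f_j(Y)\|_F\le(6n/\rho)^j$. By Lemma~\ref{dir},
\begin{equation}\label{coef}
\|f_j(E)\|_F\le(K_0\|E\|_F)^j\quad\text{for all }E\in\C^{n\times n},\ j\ge1,\qquad K_0=\frac{192n}{\rho}.
\end{equation}
This leads to our first main result.

\begin{theorem}\label{main}
Let $\F=\R$ or $\C$, let $A\in\F^{n\times n}$ with $\|A\|\le1$, and let $0<t\le1$, $0<\eps<1$. For a selection rule of degree $d$ put
\[
K=C\,\frac{(d+n^2)\,n^{7/2}}{\eps^2\,t}\,\log\frac{2(d+n^2)}{\eps t}.
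\]
With probability at least $1-\eps$, the matrix $B=A+tG$ has the following properties.
\begin{enumerate}
\item[(a)] $\sep(M(B))\ge1/K$.
\item[(b)] For every $E\in\F^{n\times n}$ with $\|E\|_F\le1/K$, the rule is defined at $B+E$, it selects a subspace of the same dimension, and
\[
\|P(B+E)-P(B)\|_F\le K\|E\|_F .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{par} the constant can be chosen so that $K\ge3K_0$. Part (a) is \eqref{coef} with $j=1$, combined with \eqref{syl}. By \eqref{coef} the series for $Z(E)$ converges on the ball $\|E\|_F<1/K_0$, and $1/K_0<\beta$. The holomorphic identity $(I-\Pi(B+E))\left[\begin{smallmatrix}I\\Z(E)\end{smallmatrix}\right]=0$ holds near $E=0$, hence on the whole ball. Thus $M(B+E)$ is the graph of $Z(E)$. For $\|E\|_F\le1/K$,
\[
\|P(B+E)-P(B)\|_F\le\sqrt2\,\|Z(E)\|_F\le\tfrac32\sqrt2\,K_0\|E\|_F\le K\|E\|_F . \qedhere
\]
\end{proof}

\begin{remark}
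\begin{enumerate}
\item[(a)] Part (b) does not follow from part (a) by the classical theorem in \cite{SteS90}. That theorem requires $\|E\|\,\|T_{12}\|$ to be of order at most $\sep(M)^2$, which would bring back $t^2$.
\item[(b)] The matrix $E$ may depend on $G$. For instance, it may be the backward error of an eigenvalue algorithm applied to $B$.
\item[(c)] The theorem compares $B$ with $B+E$. It does not assert that $M(B)$ is close to a prescribed invariant subspace of $A$.
\end{enumerate}
\end{remark}

Call a unitary matrix $U$ an \emph{ordered Schur basis} of $B$ if $U^*BU$ is upper triangular with its diagonal in the order of rule (iii). At a derogatory matrix a Schur basis need not be stable at all \cite{MinNO21}. After the addition of noise one has the following.

\begin{corollary}\label{schur}
Let $\F$, $A$, $t$, $\eps$ be as in Theorem~\ref{main}, and let $U$ be an ordered Schur basis of $B=A+tG$. With probability at least $1-\eps$, for every $E\in\F^{n\times n}$ the matrix $B+E$ has an ordered Schur basis $\widetilde U$ with
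\[
\|\widetilde U-U\|_F\le C\,\frac{n^{10}}{\eps^2\,t}\,\log\Big(\frac{2n}{\eps t}\Big)\,\|E\|_F .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} to rule (iii) for $r=1,\dots,n-1$, with $\eps/n$ in place of $\eps$. The $r$th column of $U$ satisfies $u_ru_r^*=P_r-P_{r-1}$, where $P_r$ is the projector of the $r$th rule, $P_0=0$ and $P_n=I$. With a suitable phase, $\|\tilde u_r-u_r\|\le\|\tilde u_r\tilde u_r^*-u_ru_r^*\|_F$. Hence $\|\widetilde U-U\|_F\le2\sqrt nK\|E\|_F$ for $\|E\|_F\le1/K$. For larger $E$ this inequality is trivial.
\end{proof}

For complex noise there is also an exact result that involves no selection rule. Let $B$ have distinct eigenvalues $\lambda_1,\dots,\lambda_n$, and let $1\le r\le n-1$. For an index set $S$ of size $r$, let $M_S$ and $\Pi_S$ be the invariant subspace and the spectral projector, and put $\chi_S(z)=\prod_{j\notin S}(z-\lambda_j)$. Diagonalizing $B$ shows that
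\[
\wedge^r\chi_S(B)=\prod_{i\in S,\,j\notin S}(\lambda_i-\lambda_j)\ \wedge^r\Pi_S .
\]
The logarithm of the modulus of the scalar factor is pluriharmonic. So by \eqref{pot} the single-valued function
\begin{equation}\label{defu}
u(B)=\binom nr^{-1}\sum_{|S|=r}\log\|\wedge^r\chi_S(B)\|^2
\end{equation}
is plurisubharmonic off the discriminant hypersurface, and $\Delta u$ is there the average of $\kappa(M_S)^2+\kappa(M_S^c)^2$.

\begin{theorem}\label{mean}
Let $\F=\C$. For every $A\in\C^{n\times n}$, every $t>0$ and $1\le r\le n-1$, the invariant subspaces of $A+tG$ satisfy
\[
\Ex\ \binom nr^{-1}\sum_{|S|=r}\big(\kappa(M_S)^2+\kappa(M_S^c)^2\big)\le\frac{n\,r(n-r)}{t^2},
\qquad
\Ex\ 2^{-n}\sum_{S}\kappa(M_S)^2\le\frac{n^2(n-1)}{8t^2}.
\]
Equality holds in both when $A$ is a multiple of the identity.
\end{theorem}
\begin{proof}
The function \eqref{defu} satisfies $u(B)\le2r(n-r)\log(2\|B\|)$. It therefore extends to a plurisubharmonic function on $\C^{n\times n}$, and \eqref{heat1} gives the first inequality. The second follows by summation, since $\sum_r\binom nr r(n-r)=n(n-1)2^{n-2}$.

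For the equality we may take $A=0$, because $\kappa$ is unchanged by a scalar shift. As $u(yB)=u(B)+2r(n-r)\log y$, equality holds in \eqref{heat1}. It remains to see that $\Delta u$ has no mass on the discriminant hypersurface. If $B$ is nonderogatory, every $\chi_S(B)$ has rank $r$, so $u$ is bounded near $B$. The Laplacian of a bounded subharmonic function does not charge polar sets. The derogatory matrices form an algebraic set of complex codimension three, and the Laplacian of a plurisubharmonic function does not charge an analytic set of codimension at least two.
\end{proof}

The case $r=1$ contains Theorem~\ref{known}(b). By Markov's inequality, with probability at least $1-\eps$ all $2^n$ invariant subspaces satisfy $\kappa\le2^{n/2}n^{3/2}/(t\sqrt{8\eps})$. For fixed $n$ the order is thus $1/t$, uniformly in $A$ and without a logarithm. This order cannot be improved.

\begin{example}\label{exder}
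For $A=0$ every separation of $tG$ is $t$ times a separation of $G$, so the power of $t$ in Theorem~\ref{main} is optimal. The same power occurs at every derogatory matrix. Let $A$ have at least two Jordan blocks at $\lambda_0$, the smallest of size $k$. By Theorem~\ref{known}(a), for almost every $G$ the matrix $B=A+tG$ has an eigenvalue $\lambda=\lambda_0+O(t^{1/k})$, which is simple for small $t>0$. Each Jordan block at $\lambda_0$ contributes a singular value $O(|\lambda-\lambda_0|^k)=O(t)$ to $A-\lambda I$. Hence the eigenspace of $\lambda$ has
\[
\sep(M)=\sigma_{\min}(T_{22}-\lambda I)\le\sigma_{n-1}(B-\lambda I)=O(t).
\]
\end{example}

\section{Dimension-free invariant subspace perturbation}\label{secfree}
In this section $\F=\C$, and $P_\rho(B)$ is the orthogonal projector onto the invariant subspace of $B$ for the eigenvalues in $|z|<\rho$. We use the distance $\frac1n\|P-\widetilde P\|_1$. For subspaces of equal dimension it is $2/n$ times the sum of the sines of the principal angles. Define
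\begin{equation}\label{omega}
\omega(s,t)=\sup_{n}\ \sup_{\|A\|\le1,\ \|E\|\le s}\ \int_0^1\frac1n\,\Ex\,\big\|P_\rho(A+tG+E)-P_\rho(A+tG)\big\|_1\,d\rho ,
\end{equation}
where $A$ and $E$ are deterministic. Without noise there is no stability. Indeed, the eigenvalues of $J_n+se_ne_1^T$ have modulus $s^{1/n}$, so $\omega(s,0)=1$ for every $s>0$. We determine when $\omega(s,t)$ is small.

Let $0<t\le1/e$, $L=\log(1/t)$ and $0<\rho,\delta\le1$. For an integer $m\ge1$ put
\[
H=(B/\rho)^m,\qquad Q(B)=(I+H^*H)^{-1},\qquad \psi(B)=\log\det(I+H^*H).
\]
The matrix $Q(B)$ is the leading block of the orthogonal projector onto the graph of $H$. Such graphs underlie the inverse-free methods of \cite{Mal93,BaiDG97}. We show that $Q$ approximates $P_\rho$ and that it varies slowly. For the approximation we estimate resolvents in a Schatten quasi-norm after a random regularization, an idea taken from \cite{HaaS09}; see also \cite{Sni02}.

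\medskip
\emph{Step 1: two estimates in a quasi-norm.} Let $\mu(X)=\sum_j\sigma_j(X)^{1/2}$. Rotfel'd's inequality \cite[Theorem IV.2.14]{Bha97} says that $\mu(X_1+X_2)\le\mu(X_1)+\mu(X_2)$. Moreover $\mu(X)$ is a constant multiple of $\int_0^\infty\log\det(I+yX^*X)\,y^{-5/4}dy$, so by \eqref{curv} it is plurisubharmonic.

Let $n_x$ be the number of singular values of $B$ that are at most $x$. By \eqref{graph},
\[
\Delta\log\det(I+x^{-2}B^*B)=x^{-2}\big(\tr(I+x^{-2}B^*B)^{-1}\big)^2\ge\frac{n_x^2}{4x^2}.
\]
So \eqref{heat1} with $c_1=n$ gives $\Ex\,n_x\le2nx/t$ for $B=A+tG$, whatever $A$ is. Replacing $A$ by $A-zI$, we obtain for every $z\in\C$
\begin{equation}\label{weg}
\Ex\,\mu\big((B-zI)^{-1}\big)\le n\int_0^\infty\min\Big(1,\frac{2}{ty^2}\Big)dy\le\frac{3n}{\sqrt t}.
\end{equation}

Next let $T$ have order at most $n$ and spectral radius less than one. The function $f(w)=T^m(I-w^mT^m)^{-1}$ is holomorphic near the closed unit disc, and
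\[
w^mf(w)=-I+\frac1m\sum_{\zeta^m=1}(I-\zeta wT)^{-1}.
\]
The submean inequality for $\mu(f)$ and subadditivity give
\begin{equation}\label{power}
\mu(T^m)\le n+\frac{\sqrt m}{2\pi}\int_0^{2\pi}\mu\big((I-e^{i\theta}T)^{-1}\big)\,d\theta .
\end{equation}

\medskip
\emph{Step 2: $Q$ approximates $P_\rho$.} Put $\rho_\pm=\rho e^{\pm\delta}$ and $P_\pm=P_{\rho_\pm}(B)$. Let $\nu(B)$ be the number of eigenvalues with $\rho_-\le|\lambda|\le\rho_+$. Almost surely none lies on either circle. Let $B_1$ and $B_2$ be the compressions of $B$ to the ranges of $P_-$ and $I-P_+$. We have
\[
Q-P_\rho=(Q-I)P_-+Q(I-P_+)+(Q-P_\rho)(P_+-P_-).
\]
The last term has trace norm at most $\nu(B)$. The first two terms are contractions, so their trace norms are bounded by their values of $\mu$. By invariance of the subspaces,
\[
(I-Q)P_-=H^*(I+HH^*)^{-1}\,(B_1/\rho)^mP_-,\qquad
(I-P_+)Q=(\rho B_2^{-1})^m(I-P_+)\,HQ ,
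\]
where $H^*(I+HH^*)^{-1}$ and $HQ$ are contractions. With $T_1=B_1/\rho_-$ and $T_2=\rho_+B_2^{-1}$ it follows that
\[
\|Q-P_\rho\|_1\le\nu(B)+e^{-m\delta/2}\big(\mu(T_1^m)+\mu(T_2^m)\big).
\]
Now $(I-e^{i\theta}T_1)^{-1}=z(zI-B_1)^{-1}$ with $z=\rho_-e^{-i\theta}$, and $(I-e^{i\theta}T_2)^{-1}=I+z(B_2-zI)^{-1}$ with $z=\rho_+e^{i\theta}$. The resolvents of $B_1$ and $B_2$ are compressions of the resolvent of $B$. Thus \eqref{weg} and \eqref{power} give, for $B=A+tG$ with any $A$,
\begin{equation}\label{approx}
\Ex\|Q(B)-P_\rho(B)\|_1\le\Ex\,\nu(B)+Cn\,e^{-m\delta/2}\sqrt{m/t}.
\end{equation}

\medskip
\emph{Step 3: $Q$ varies slowly.} For the derivative of $H$ in a direction $E$, the matrix \eqref{graph} has the form $\mathcal L(E)=\sum_jU_jEV_j$ with at most $m$ terms. By the Gram--Schmidt process we may take the $V_j$ orthonormal in the Frobenius inner product. Then
\[
\Delta\psi=\sum_{a,b}\|\mathcal L(e_ae_b^T)\|_F^2=\sum_j\|U_j\|_F^2,\qquad
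\|\mathcal L(E)\|_1\le\|E\|\sum_j\|U_j\|_F\le\|E\|\sqrt{m\,\Delta\psi}.
\]
The real derivative of a projector $P$ is $\partial P+(\partial P)^*$. Hence
\[
\Big\|\frac{d}{dy}Q(B+yE)\Big\|_1\le2\|E\|\sqrt{m\,\Delta\psi(B+yE)} .
\]
Let $\|A\|\le1$, $\|E\|\le1$ and $0\le y\le1$. Since $0\le\psi(B)\le2mn\log(1+\|B\|/\rho)$ and $\Ex\|G\|\le3$, inequality \eqref{heat2} with center $A+yE$ gives
\[
\Ex\,\Delta\psi(A+yE+tG)\le\frac{mn^2\log(1+5/\rho)}{t^2L}.
\]
Integrating over $y$, we arrive at
\begin{equation}\label{slow}
\Ex\|Q(B+E)-Q(B)\|_1\le\frac{2mn\|E\|}{t\sqrt L}\sqrt{\log(1+5/\rho)} .
\end{equation}
The estimates \eqref{approx} and \eqref{slow} combine as follows.

\begin{theorem}\label{free}
Let $\F=\C$, $\|A\|\le1$, $0<t\le1/e$, $B=A+tG$ and $0<\eta,\rho,\delta\le1$. Let $E$ be a deterministic matrix with $\|E\|\le\eta t/\sqrt{\log(1/t)}$. Then
\[
\frac1n\,\Ex\|P_\rho(B+E)-P_\rho(B)\|_1\le\frac1n\,\Ex\big[\nu(B)+\nu(B+E)\big]
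+C\,\frac{\eta\log(e/\eta)}{\delta}\sqrt{\log(e/\rho)},
\]
where $\nu$ counts the eigenvalues with $\rho e^{-\delta}\le|\lambda|\le\rho e^{\delta}$. Consequently,
\begin{equation}\label{upper}
\omega\Big(\frac{\eta t}{\sqrt{\log(1/t)}},\,t\Big)\le C\sqrt{\eta\log(e/\eta)} .
\end{equation}
\end{theorem}
\begin{proof}
Take $m=\lceil4\delta^{-1}(L+\log(1/\eta))\rceil$, so that $m\le5\delta^{-1}L\log(e/\eta)$. Then
\[
e^{-m\delta/2}\sqrt{m/t}\le\eta^2t^{3/2}\sqrt m\le m\eta/L .
\]
Apply \eqref{approx} to $B$ and to $B+E$, and add \eqref{slow}. This gives the first inequality. A given eigenvalue is counted by $\nu$ for a set of $\rho\in(0,1]$ of length at most $2\delta$. So integration over $\rho$ gives the bound $4\delta+C\eta\log(e/\eta)/\delta$. Choose $\delta=\sqrt{\eta\log(e/\eta)}$.
\end{proof}

The factor $\sqrt{\log(1/t)}$ cannot be removed, even when the two parts of the spectrum are separated by a fixed annulus. The next example shows this with a Jordan block of size proportional to $\log(1/t)$.

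\begin{example}\label{exsharp}
Fix $0<\eta\le1$ and let $t\to0$. Put
\[
k=2\lceil L/6\rceil,\qquad n=4k,\qquad \tau=(50\,t\sqrt k)^{1/3},\qquad s=\eta t/\sqrt L .
\]
Then $k/L\to1/3$ and $\tau^{1/k}\to1/e$. Let $J=J_{2k}$ and
\[
W=I_2\otimes J_k+\big(\tau I_2+(1-\tau)J_2\big)\otimes e_ke_1^T,\qquad
A=\begin{bmatrix}J&0\\0&W\end{bmatrix},\qquad
E=\begin{bmatrix}0&0\\s(J^T)^{3k/2}&0\end{bmatrix}.
\]
One has $\|A\|\le1$, $\|E\|=s$, $\|W-J\|\le2\tau$ and $W^k=\tau I+(1-\tau)J^k$.

We first reduce the problem to first order. For small $t$ the annulus $\tau^{1.45}\le|z|^k\le\tau/2$ contains $1/4\le|z|\le1/3$ and lies in $|z|\le1/2$. There the identity
\[
(zI-A)^{-1}=\Big(\sum_{j<k}z^{k-1-j}A^j\Big)(z^kI-A^k)^{-1}
\]
gives $\|(zI-A)^{-1}\|\le4|z|^{-2k}$. Let $\|F\|\le4t$. Since $4t\le\tau^3$, the annulus contains no eigenvalue of $A+F$ for small $t$. Integrate the Neumann series for the resolvent of $A+F$ over $|z|^k=\tau/2$. The terms of order two and higher contribute $O(\tau^{-6}t^2)=O(1/k)$ to the spectral projector. Its first block column is therefore $\left[\begin{smallmatrix}I\\Z_F\end{smallmatrix}\right]+O(1/k)$, where $WZ_F-Z_FJ=-F_{21}$. So for all $\rho\in[1/4,1/3]$ the range of $P_\rho(A+F)$ is the graph of a matrix
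\begin{equation}\label{zhat}
\widehat Z_F=Z_F+O\big((1+\|Z_F\|)/k\big).
\end{equation}

To solve the Sylvester equation, put $\Sigma_F=\sum_{j<k}W^jF_{21}J^{k-1-j}$ and $\mathcal N(Z)=(1-\tau)J^kZ-ZJ^k$. Telescoping gives $(\tau+\mathcal N)Z_F=-\Sigma_F$. Since $\mathcal N^2(Z)=-2(1-\tau)J^kZJ^k$ and $\mathcal N^3=0$,
\begin{equation}\label{zf}
Z_F=-\tau^{-1}\Sigma_F+\tau^{-2}\mathcal N(\Sigma_F)+2(1-\tau)\tau^{-3}J^k\Sigma_FJ^k .
\end{equation}

For the noise, the $k$ terms of $\Sigma_F$ add in mean square, because the powers of $J$ are mutually orthogonal. Thus $\Ex\|\Sigma_{tG}\|_F^2\le(t^2/n)\,k\,(2k)^2=t^2k^2$, and \eqref{zf} gives $\Ex\|Z_{tG}\|_F^2\le25\tau^{-6}t^2k^2=k/100$. For small $t$, with probability at least $1/2$,
\begin{equation}\label{event}
\|G\|\le3,\qquad\|Z_{tG}\|_F^2\le k/25 .
\end{equation}

For $E$ the terms add coherently. The matrix $J^{k+j}(J^T)^{3k/2}J^{2k-1-j}$ maps $e_i$ to $e_{i+1-3k/2}$ if $i\ge3k/2$ and $2k-i\le j\le5k/2-1-i$, and to zero otherwise. Its sum over $0\le j<k$ is therefore $(k/2)J^{3k/2-1}$. By \eqref{zf} and $\|W^j-J^j\|\le2j\tau$,
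\[
Z_E=s\tau^{-3}\big(kJ^{3k/2-1}+O(k^2\tau)\big)=\frac{\eta}{50\sqrt3}\,J^{3k/2-1}+o(1).
\]

Assume \eqref{event}, and put $X=\widehat Z_{tG}$ and $\widetilde X=\widehat Z_{tG+E}$. By \eqref{zhat}, $X=Z_{tG}+o(1)$ and $\widetilde X-X=Z_E+o(1)$. So for small $t$ the difference $\widetilde X-X$ has at least $k/2$ singular values above $\eta/100$, while each of $X$ and $\widetilde X$ has at most $k/25$ singular values above $3/2$. The sines of the angles between the two graphs are the singular values of
\[
(I+\widetilde X\widetilde X^*)^{-1/2}(\widetilde X-X)(I+X^*X)^{-1/2}.
\]
By Weyl's inequality for the singular values of a product, at least $k/2-2k/25\ge n/10$ of them exceed $\eta/400$. Hence, on the event \eqref{event},
\begin{equation}\label{lower}
\frac1n\|P_\rho(A+tG+E)-P_\rho(A+tG)\|_1\ge\frac{\eta}{2000}\qquad\text{for all }\rho\in[1/4,1/3].
\end{equation}
\end{example}

Theorem~\ref{free} and Example~\ref{exsharp} together give our second main result.

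\begin{theorem}\label{threshold}
Let $\omega$ be defined by \eqref{omega}, and let $s(t)>0$. Then, as $t\to0$,
\[
\omega(s(t),t)\to0\qquad\text{if and only if}\qquad s(t)=o\Big(\frac{t}{\sqrt{\log(1/t)}}\Big).
\]
\end{theorem}
\begin{proof}
Sufficiency is \eqref{upper}. By \eqref{lower}, $\liminf_{t\to0}\omega(\eta t/\sqrt L,t)\ge\eta/48000$ for every fixed $\eta\in(0,1]$. Since $\omega$ is nondecreasing in $s$, necessity follows.
\end{proof}

\section{Conclusions}\label{con}
After Gaussian noise of size $t$ is added to a matrix of norm at most one, the sensitivity of its invariant subspaces can be bounded without reference to its Jordan structure. For real or complex noise and a selection rule of polynomial degree, the subspace is Lipschitz stable with high probability. The constant is $t^{-1}$ up to a logarithm and a polynomial in $n$, and the bound holds on a ball of the reciprocal radius. For complex noise, scalar matrices maximize the mean square condition number. For complex noise and perturbations independent of it, the threshold for dimension-free stability in the sense of \eqref{omega} is $t/\sqrt{\log(1/t)}$.

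The powers of $n$ and $\eps$ in Theorem~\ref{main} have not been optimized, and we do not know whether its logarithm is needed. The analogues of Theorems~\ref{mean} and~\ref{threshold} for real noise are not settled here, nor is the case of structure-preserving noise.

\end{document}
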